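# Ekeland's variational principle with linear scalarization for Lipschitz objectives characterizes reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued versions of the Ekeland variational principle (EVP) hold under a lower boundedness assumption so weak that every linear scalarization of the objective may be unbounded below. We show that linear scalarizations still detect Ekeland points when the objective is Lipschitz, has cone-convex values, and is defined on a closed subset of a reflexive Banach space. The image space may be any locally convex space, and the perturbation is given by a cone-convex set. Near a point that is approximately efficient with a positive margin, we find an Ekeland point that is also a strict local minimizer of a perturbed finite sum of linear scalarizations. One scalarization suffices for single-valued objectives. The validity of this principle for all such data characterizes reflexivity. The main step concerns an arbitrary family of $L$-Lipschitz functions on a reflexive space: each Fréchet subgradient of its supremum is a norm limit of Fréchet subgradients of finite weighted sums of its members. In a Hilbert space, averages of $k$ members give any error above $2L/\sqrt k$, and this order is optimal. For Lipschitz data we deduce a multiplier rule with infinitely many constraints, a Helly-type error bound in Hilbert spaces, and an open mapping theorem from reflexive spaces into arbitrary normed spaces.

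## 1 Introduction

Ekeland's principle [6] has been extended to vector-valued and set-valued objectives in many ways. Ha [9] treated set-valued maps. Gutiérrez, Jiménez and Novo [8] and Bednarczuk and Zagrodny [3] allowed set-valued perturbations, such as $d(\cdot,\cdot)H$ with $H$ a convex subset of the ordering cone $K$. The two extensions were combined by Liu and Ng [16], Tammer and Zălinescu [23] and Qiu [22]. Hamel and Zălinescu [10] later unified and strengthened these results.

Qiu [22, Section 3] compared the lower boundedness assumptions used in this theory. A map $f$ is $k^*(H)$-*lower bounded* if $k^*\circ f$ is bounded below for some positive functional $k^*$ with $\inf k^*(H)>0$. It is $H$-*lower bounded* if its range misses a set $y_0-\epsilon H-K$. The second condition is strictly weaker, and Qiu proved EVP under it by means of a nonconvex separation functional.

Something is lost in this passage. Under the first condition, the scalar EVP produces almost critical points of the weighted sum $k^*\circ f$, and hence multiplier rules. Under the second, the conclusion is an order relation that contains no multiplier. This suggests the following question.

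*Under $H$-lower boundedness, can the Ekeland point be chosen almost critical for a linear scalarization?*

Here is the basic case. Let $(f_i)_{i\in I}$ be $L$-Lipschitz functions whose supremum is finite and bounded below. Must some finite convex combination of the $f_i$ have small slope at some point?

For finite $I$ the answer is affirmative, by the usual scalarization and chain rules. Rules of this kind, and the related open mapping theorems, rely on the image space being smooth or Asplund, or on compactness; see Frankowska [7], Ioffe [11] and Mordukhovich [17]. The spaces $\ell_\infty$, $C[0,1]$, $L^\infty$ and $L^1$, which describe infinitely many objectives, are not Asplund.

For infinite $I$, Ledyaev and Treiman [14], Mordukhovich and Nghia [18] and Pérez-Aros [19] obtained fuzzy supremum rules. These approximate a subgradient of the supremum by a convex combination of subgradients of the $f_i$ taken at *different* points. Such a combination does not bound the slope of any weighted sum. For example, $-|x|$ and $-2|x|$ have subgradients of opposite signs at points near $0$, although all their convex combinations have slope at least $1$ everywhere.

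We show that the answer is governed by the decision space, and that no geometric assumption on the image space is needed.

1. In a reflexive space, each Fréchet subgradient of $\sup_i f_i$ is approximated in norm by a Fréchet subgradient of one finite convex combination at one point (Theorem 4.1).
2. In a Hilbert space, an average of $k$ of the functions gives any error above $2L/\sqrt k$ (Theorem 4.2). The bound depends neither on the dimension nor on $I$, and requires no convexity or differentiability.
3. For Lipschitz maps with cone-convex values, and starting points that are approximately efficient with a positive margin, we obtain a set-valued EVP with linear scalarization (Theorem 5.2). It holds for all closed subsets of a Banach space $E$ and all locally convex image spaces if and only if $E$ is reflexive (Theorem 7.1).

The proof replaces the nonlinear scalarization by the given functions a small portion at a time, moving the base point at each step. One step adapts the penalization used in Zagrodny's mean value theorem [25]. The steps are chosen as in the greedy proofs [13, 5] of Maurey's approximate Carathéodory theorem [21], to which Theorem 4.2 essentially reduces for linear functions.

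Section 2 collects the tools. Section 3 proves the replacement step, and Section 4 iterates it. Section 5 contains the set-valued EVP, and Section 6 gives three applications. Section 7 examines the necessity of the assumptions.

## 2 Preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space and $X\subset E$ is nonempty and closed. We write $B(a,r)$ and $U(a,r)$ for closed and open balls, and "lsc" for lower semi-continuous.

Let $h:X\to\mathbf R\cup\{+\infty\}$ be finite at $a$. The *slope* of $h$ at $a$ is
$$|\nabla h|(a)=\limsup_{x\to a,\ x\in X\setminus\{a\}}\frac{(h(a)-h(x))^+}{\|x-a\|},$$
with value $0$ if $a$ is isolated. The *Fréchet subdifferential* $\hat\partial h(a)$ consists of all $\xi\in E^*$ such that
$$h(x)\ge h(a)+\langle\xi,x-a\rangle-o(\|x-a\|)\qquad(x\to a,\ x\in X).$$
Clearly $|\nabla h|(a)\le\|\xi\|$ for every such $\xi$. Adding a $c$-Lipschitz function changes the slope by at most $c$. If $|\nabla h|(a)<\gamma$, then $a$ is a strict local minimizer of $h+\gamma\|\cdot-a\|$. Conversely, if $a$ is a local minimizer of this function, then $|\nabla h|(a)\le\gamma$.

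We use three classical results.

**Lemma 2.1** (See [6]). *Let $(Z,d)$ be complete, let $h:Z\to\mathbf R$ be lsc and bounded below, and let $z_0\in Z$ and $\gamma>0$. Then there exists $z_1\in Z$ that minimizes $h+\gamma d(\cdot,z_1)$ and satisfies $h(z_1)+\gamma d(z_0,z_1)\le h(z_0)$.*

**Lemma 2.2** (See [4, Chapter VII]). *A reflexive space has an equivalent norm such that this norm and its dual norm are Fréchet differentiable away from $0$.*

**Lemma 2.3** (See [4, Theorem I.2.3]). *Let the norm of $E$ be Fréchet differentiable away from $0$. Let $h:E\to\mathbf R\cup\{+\infty\}$ be proper, lsc and bounded below, and let $\eta>0$. Then there is a Fréchet differentiable $\Delta:E\to\mathbf R$ with $\sup|\Delta|<\eta$ and $\sup\|\Delta'\|<\eta$ such that $h+\Delta$ attains its minimum.*

Let $L>0$ and let $\mathcal F$ be a nonempty family of $L$-Lipschitz functions on $X$. We denote by $\operatorname{co}\mathcal F$ the set of its finite convex combinations. Put
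$$D(x,a)=\sup_{u\in\mathcal F}\,(u(x)-u(a)).$$
Then $|D(x,a)|\le L\|x-a\|$ and $D(x,a)\le D(x,b)+D(b,a)$.

**Definition 2.4.** A function $\varphi:X\to\mathbf R$ is *subordinate* to $\mathcal F$ if
$$\varphi(x)-\varphi(a)\le D(x,a)\qquad\text{for all }x,a\in X.$$

Subordinate functions are $L$-Lipschitz. They include the members of $\mathcal F$. Their class is stable under adding constants, under convex combinations, and under finite-valued suprema, infima and pointwise limits.

**Remark 2.5.** Both $\mathcal F$ and $\varphi$ can be extended to $E$ with these properties preserved. Extend each $u$ by $\inf_{a\in X}(u(a)+L\|\cdot-a\|)$, and define $D$ on $E\times E$ accordingly. Then extend $\varphi$ by
$$x\mapsto\inf_{a\in X}(\varphi(a)+D(x,a)).$$
For any $a_0\in X$, this infimum is at least $\varphi(a_0)-D(a_0,x)$. Hence it is finite and agrees with $\varphi$ on $X$. It is subordinate by the triangle inequality for $D$.

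## 3 An exchange lemma for subgradients

The following lemma replaces a portion $\tau\varphi$ of a function by $\tau u$ for a single $u\in\mathcal F$. The subgradient moves by about $2L\tau$ at most, and its displacement can be kept almost in any prescribed half-space defined by a vector of $E$.

**Lemma 3.1.** *Let the norm of $E$ be Fréchet differentiable away from $0$. Let $\mathcal F$ be a family of $L$-Lipschitz functions on $E$, and let $\varphi$ be subordinate to $\mathcal F$. Let $G:E\to\mathbf R\cup\{+\infty\}$ be lsc and $\xi\in\hat\partial G(a)$. Let $0<\tau\le1$, $e\in E$ and $0<\eta<1$.*

*Then there exist $u\in\mathcal F$, $a'\in E$, $\zeta\in E^*$ and $R\in(0,1]$ such that $G_1=G+\tau(u-\varphi)$ satisfies:*

(a) $\zeta\in\hat\partial G_1(a')$, $\ \|\zeta-\xi\|\le2L\tau+\eta$ *and* $\langle\zeta-\xi,e\rangle\le\eta$;

(b) $\|a'-a\|\le\eta R$ *and* $G_1(a')\le G_1(a)+\eta R$;

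(c) $G_1(x)\ge G_1(a')-(\|\xi\|+2L\tau+\eta)\|x-a'\|$ *for all* $x\in B(a,R)$.

*Proof.* After decreasing $\eta$, we may assume $\|e\|=1$; if $e=0$, use any unit vector. Put
$$\theta=\eta/2,\qquad \kappa=2L\tau+\theta,\qquad N_0=2+2L/\theta .$$
Choose $\sigma>0$ and $N$ with
$$(\kappa+4)\sigma<\theta,\qquad \eta N\ge(1+\|\xi\|)N_0+1 .$$
Since $\xi\in\hat\partial G(a)$, we can take $r>0$ so small that $R:=Nr\le1$ and
$$G(x)-G(a)-\langle\xi,x-a\rangle\ge-\sigma r\qquad\text{for all }x\in B(a,R).\tag{3.1}$$
Let $b=a-re$. By Definition 2.4, there is $u\in\mathcal F$ such that the $2L$-Lipschitz function $\psi=u-\varphi$ satisfies
$$\psi(b)-\psi(a)\ge-\sigma r.\tag{3.2}$$

**Step 1. A penalized problem along the segment $[a,b]$.** The function $\nu(z)=(\|z\|^2+\sigma^2r^2)^{1/2}$ is Fréchet differentiable and $1$-Lipschitz, and $\nu(z)\ge\|z\|$. On $B(a,R)\times[0,r]$ define
$$W(x,t)=G_1(x)-G_1(a)-\langle\xi,x-a\rangle+\kappa\,\nu(x-a+te)+\theta t .$$
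Then $W(a,0)=\kappa\sigma r$. By (3.1) and the inequality $\psi(x)-\psi(a)\ge-2L(\|x-a+te\|+r)$,
$$W(x,t)\ge\theta\|x-a+te\|-2Lr-\sigma r.\tag{3.3}$$
By (3.2), we also have $\psi(x)-\psi(a)\ge-2L\|x-b\|-\sigma r$. Together with (3.1), this gives
$$W(x,r)\ge(\theta-2\sigma)r.\tag{3.4}$$

The function $x\mapsto\min_{0\le t\le r}W(x,t)$ is the sum of $G_1$ and a Lipschitz function. Extended by $+\infty$ outside $B(a,R)$, it is proper, lsc and bounded below. By Lemma 2.3, there is a Fréchet differentiable $\Delta$ with
$$\sup|\Delta|<\sigma r,\qquad \sup\|\Delta'\|<\theta,$$
such that $W(x,t)+\Delta(x)$ attains its minimum at some $(a',t')$. Comparison with $(a,0)$ yields
$$W(a',t')\le(\kappa+2)\sigma r<(\theta-2\sigma)r.\tag{3.5}$$

**Step 2. Location of the minimizer.** By (3.4) and (3.5), $t'<r$. By (3.3) and (3.5),
$$\|a'-a\|\le\|a'-a+t'e\|+r\le N_0r\le\eta R .$$
In particular, $a'$ is interior to $B(a,R)$. Also,
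$$G_1(a')-G_1(a)\le W(a',t')+\|\xi\|N_0r\le(1+\|\xi\|N_0)r\le\eta R .$$
This proves (b).

**Step 3. The new subgradient.** The point $a'$ minimizes $G_1+P$ on $B(a,R)$, where
$$P(x)=-\langle\xi,x\rangle+\kappa\,\nu(x-a+t'e)+\Delta(x).$$
The Lipschitz constant of $P$ is at most $\|\xi\|+\kappa+\theta$, which gives (c). Put $v=\nu'(a'-a+t'e)$. Then
$$\zeta:=-P'(a')=\xi-\kappa v-\Delta'(a')\in\hat\partial G_1(a'),\qquad\|\zeta-\xi\|\le\kappa+\theta .$$
Since $t'<r$, the right derivative of $W(a',\cdot)$ at $t'$ is nonnegative, that is, $\kappa\langle v,e\rangle+\theta\ge0$. Hence $\langle\zeta-\xi,e\rangle\le2\theta=\eta$, and (a) holds. $\square$

## 4 Subgradients of weighted sums in reflexive spaces

In this section, $\mathcal F$ is a nonempty family of $L$-Lipschitz functions on $X$, the function $\varphi$ is subordinate to $\mathcal F$, and $g:X\to\mathbf R\cup\{+\infty\}$ is lsc.

**Theorem 4.1.** *Let $E$ be reflexive, $\xi_0\in\hat\partial(g+\varphi)(x_0)$ and $\epsilon>0$. Then there exist $u\in\operatorname{co}\mathcal F$ and $\bar x\in X$ such that*

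(a) $\|\bar x-x_0\|<\epsilon$;

(b) $\|\zeta-\xi_0\|<\epsilon$ *for some* $\zeta\in\hat\partial(g+u)(\bar x)$.

*If $\xi_0=0$ and $x_0$ minimizes $g+\varphi$ on $X$, then one can also require*

(c) $g(x)+D(x,\bar x)+\epsilon\|x-\bar x\|\ge g(\bar x)$ *for all* $x\in X$.

*Proof.* The assertion does not depend on the choice of an equivalent norm, so we use the norm of Lemma 2.2. Extend $\mathcal F$ and $\varphi$ as in Remark 2.5, and extend $g$ by $+\infty$. Replacing $g$ by $g-\xi_0$, we assume $\xi_0=0$.

If $g(a)<+\infty$, let $c(a)\in[0,+\infty]$ be the infimum of all $c\ge0$ such that
$$g(x)+D(x,a)+c\|x-a\|\ge g(a)\qquad\text{for all }x\in E.$$
Call $a$ *admissible* if $\|a-x_0\|<\epsilon$ and, when (c) is required, $c(a)<\epsilon$. The point $x_0$ is admissible, because $c(x_0)=0$ when $x_0$ minimizes $g+\varphi$.

Let $\Gamma\subset[0,1]\times E^*$ consist of all $(s,\xi)$ such that $\xi\in\hat\partial G(a)$ for some admissible $a$ and some function
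$$G=g+(1-s)\varphi+s\,w,\qquad w\in\operatorname{co}\mathcal F.\tag{4.1}$$
Then $(0,0)\in\Gamma$. We have to find $(1,\zeta)\in\Gamma$ with $\|\zeta\|<\epsilon$.

**Step 1. One move in $\Gamma$.** Let $(s,\xi)\in\Gamma$, $0<\tau\le1-s$ and $\|\xi\|+2L\tau<\epsilon$. We claim that for all $e\in E$ and $\eta>0$ there is $\zeta$ with
$$(s+\tau,\zeta)\in\Gamma,\qquad\|\zeta-\xi\|\le2L\tau+\eta,\qquad\langle\zeta-\xi,e\rangle\le\eta.\tag{4.2}$$

Take $G$ and $a$ corresponding to $(s,\xi)$, and apply Lemma 3.1 with a small $\eta$. The function $G_1$ has the form (4.1) with $s+\tau$ in place of $s$. Since $\|a'-a\|\le\eta$, we have $\|a'-x_0\|<\epsilon$ for small $\eta$. It remains to estimate $c(a')$ when (c) is required.

The function $G_1$ is the sum of $g$ and a subordinate function. For $x\in B(a,R)$, Lemma 3.1(c) therefore gives
$$g(x)-g(a')+D(x,a')\ge G_1(x)-G_1(a')\ge-(\|\xi\|+2L\tau+\eta)\|x-a'\| .$$
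By Lemma 3.1(b),
$$g(a')\le g(a)+(1+L)\eta R,\qquad D(x,a')\ge D(x,a)-L\eta R .$$
For $\|x-a\|>R$ we have $\|x-a'\|\ge(1-\eta)\|x-a\|$, and so
$$g(x)-g(a')+D(x,a')\ge-c(a)\|x-a\|-(1+2L)\eta R\ge-\frac{c(a)+(1+2L)\eta}{1-\eta}\,\|x-a'\| .$$
Both constants are less than $\epsilon$ for small $\eta$. Thus $a'$ is admissible, and (4.2) holds.

**Step 2. EVP in the space of subgradients.** Put $\beta=\epsilon^2/8$ and
$$\Phi(s,\xi)=\tfrac12\|\xi\|^2-\beta s .$$
Apply Lemma 2.1 on the norm closure $\overline\Gamma$, starting from $(0,0)$. We get $(\bar s,\bar\xi)\in\overline\Gamma$ with $\Phi(\bar s,\bar\xi)\le0$ and
$$\Phi(s,\xi)-\Phi(\bar s,\bar\xi)\ge-\frac{\beta}{2(1+2L)}\big(|s-\bar s|+\|\xi-\bar\xi\|\big)\qquad\text{for all }(s,\xi)\in\Gamma.\tag{4.3}$$
In particular, $\|\bar\xi\|\le\epsilon/2$. Choose $(s_n,\xi_n)\in\Gamma$ converging to $(\bar s,\bar\xi)$.

**Step 3. We have $\bar s=1$.** Suppose $\bar s<1$. Let $e$ be the Fréchet derivative of $\frac12\|\cdot\|^2$ at $\bar\xi$. By reflexivity, $e\in E$. Fix $0<\tau<\min\{1-\bar s,\epsilon/(4L)\}$. For large $n$, Step 1 with $\eta=1/n$ gives $(s_n+\tau,\zeta_n)\in\Gamma$ such that
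$$\limsup_n\|\zeta_n-\bar\xi\|\le2L\tau,\qquad\limsup_n\langle\zeta_n-\bar\xi,e\rangle\le0 .$$
By Fréchet differentiability,
$$\limsup_n\Phi(s_n+\tau,\zeta_n)-\Phi(\bar s,\bar\xi)\le-\beta\tau+o(\tau)\qquad(\tau\to0).$$
By (4.3), the left side is at least $-\beta\tau/2$. This is impossible for small $\tau$.

Thus $s_n\to1$. Fix $n$ with $\|\xi_n\|+2L(1-s_n)<\epsilon$. If $s_n=1$, we are done. Otherwise, apply Step 1 once more, with $\tau=1-s_n$ and a small $\eta$. $\square$

For linear functionals, Theorem 4.1 amounts to Mazur's lemma in $E^*$. More generally, it applies whenever $L$-Lipschitz functions $u_n$ converge pointwise to $\varphi$. Each Fréchet subgradient of $\varphi$ is then a norm limit of Fréchet subgradients of convex combinations of the $u_n$.

Under uniform convexity, the number of terms can be bounded in advance. By Pisier's theorem [20], the next result covers every superreflexive space.

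**Theorem 4.2.** *Let $E$ have an equivalent norm with modulus of convexity of power type $q\in[2,\infty)$. Then there is a constant $C$, depending only on $E$ and $q$, with the following property. If $\xi_0\in\hat\partial(g+\varphi)(x_0)$, $k\ge1$ and $\epsilon>0$, then there exist $u_1,\dots,u_k\in\mathcal F$, not necessarily distinct, a point $\bar x\in X\cap U(x_0,\epsilon)$ and*
$$\zeta\in\hat\partial\Big(g+\frac{u_1+\dots+u_k}{k}\Big)(\bar x)\qquad\text{with}\qquad\|\zeta-\xi_0\|<CLk^{-1/q}+\epsilon .$$
*If $E$ is a Hilbert space, one can take $q=2$ and $C=2$.*

*Proof.* As before, extend the data to $E$ and assume $\xi_0=0$. The space $E$ is reflexive. At the cost of changing $C$, we may assume that its norm is Fréchet differentiable away from $0$.

Let $p=q/(q-1)$. The space $E^*$ has an equivalent norm $|\cdot|$ with modulus of smoothness of power type $p$. By [24], there is a constant $A$ such that
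$$|\zeta|^p\le|\xi|^p+\langle\zeta-\xi,e_\xi\rangle+A\|\zeta-\xi\|^p\qquad\text{for all }\xi,\zeta\in E^*,$$
where $e_\xi\in E$ is the derivative of $|\cdot|^p$ at $\xi$. In a Hilbert space no renorming is needed, and $A=1$.

Starting from $G=g+\varphi$ and $a=x_0$, apply Lemma 3.1 $k$ times with $\tau=1/k$. At each step take $e=e_\xi$, where $\xi$ is the current subgradient. The final function is $g+\frac1k\sum_j u_j$. The final point is within $k\eta$ of $x_0$, and the final subgradient satisfies
$$|\zeta|^p\le k\eta+kA(2L/k+\eta)^p .$$
As $\eta\to0$, the right side tends to $A(2Lk^{-1/q})^p$. $\square$

**Example 4.3.** The rate in Theorem 4.2 is optimal in $\ell_q$, $2\le q<\infty$. Let $\mathcal F$ consist of the coordinate functionals. Then $\varphi=\sup\mathcal F\ge0=\varphi(0)$. Every convex combination of $k$ members has norm at least $k^{-1/q}$.

We can now answer the basic question of the introduction.

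**Corollary 4.4.** *Let $E$ be reflexive, and let $\sup\mathcal F$ be finite and bounded below on $X$. Then*
$$\inf\{|\nabla u|(x):u\in\operatorname{co}\mathcal F,\ x\in X\}=0 .$$

*Proof.* Let $\varphi=\sup\mathcal F$ and $\epsilon>0$. By Lemma 2.1, some $x_1$ minimizes $g+\varphi$, where $g=\epsilon\|\cdot-x_1\|$. Theorem 4.1 gives $u$ and $\bar x$ with $|\nabla u|(\bar x)<2\epsilon$. $\square$

## 5 Set-valued EVP with linear scalarization

In this section, $Y$ is a Hausdorff locally convex space, $K\subset Y$ is a convex cone containing $0$, and
$$K^+=\{l\in Y^*:l\ge0\text{ on }K\}.$$
A set $A\subset Y$ is $K$-*convex* if $A+K$ is convex. We fix a nonempty $K$-convex set $H\subset K$ and a map $f:X\to2^Y$ with nonempty values.

For comparison, we recall a special case of Qiu's result.

**Theorem 5.A** (See [22, Corollary 5.5]). *Let $0\notin\operatorname{cl}(H+K)$ and $\epsilon,\lambda>0$, and suppose that $f(x_0)\not\subset f(X)+\epsilon H+K$. Assume that all the sets*
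$$S(x)=\{x'\in X:f(x)\subset f(x')+(\epsilon/\lambda)\|x-x'\|H+K\}$$
*are closed. Then there exists $\bar x\in S(x_0)$ with $S(\bar x)=\{\bar x\}$ and $\|\bar x-x_0\|\le\lambda$.*

To obtain a multiplier, we impose a Lipschitz condition.

**Definition 5.1.** Let $\Theta\subset Y$ be nonempty, bounded and absolutely convex. The map $f$ is $\Theta$-*Lipschitz* if
$$f(x)\subset f(x')+\|x-x'\|\,\Theta+K\qquad\text{for all }x,x'\in X.$$

In a normed space, every map that is Lipschitz for the Hausdorff distance has this property, with $\Theta$ a ball.

**Theorem 5.2.** *Let $X$ be a closed subset of a reflexive Banach space, $x_0\in X$ and $\epsilon,\lambda,\delta>0$. Assume that*

(i) *$f$ has $K$-convex values;*

(ii) *$f$ is $\Theta$-Lipschitz;*

(iii) *there is $\rho>0$ such that $f(x_0)\not\subset\operatorname{cl}(f(x)+\epsilon H+K+\rho\Theta)$ for every $x\in X$.*

*Then there exist $\bar x\in X$ and $k_1^*,\dots,k_n^*\in K^+$ with $\sum_j\inf k_j^*(H)\ge1$ such that*

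(a) $f(x_0)\subset\operatorname{cl}(f(\bar x)+K+\delta\Theta)$;

(b) $f(\bar x)\not\subset f(x)+(\epsilon/\lambda)\|x-\bar x\|H+K$ *for all* $x\in X\setminus\{\bar x\}$;

(c) $\|\bar x-x_0\|<\lambda$;

(d) *$\bar x$ is a strict local minimizer on $X$ of the real-valued function*
$$x\mapsto\sum_{j=1}^n\inf k_j^*(f(x))+\frac\epsilon\lambda\|x-\bar x\| .$$

*If $f$ is single-valued, one can take $n=1$.*

*Proof.* We may assume $\delta\le\rho/2$. For $l\in K^+$ put
$$m_l(x)=\inf l(f(x)),\qquad\alpha(l)=\inf l(H)\ge0,\qquad|l|=\sup l(\Theta)<\infty .$$
By (ii), $m_l$ is either identically $-\infty$, or finite and $|l|$-Lipschitz. Let $\Lambda$ be the set of $l\in K^+$ for which it is finite. For $l\in\Lambda$ put $u_l=m_l-m_l(x_0)$.

**Step 1. Separation.** Let $t\ge0$ and $s>0$. Suppose that some $y\in f(x_0)$ lies outside $\operatorname{cl}(f(x)+tH+K+s\Theta)$. This set is convex by (i). The Hahn–Banach theorem gives $l\in K^+$ with
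$$l(y)<m_l(x)+t\alpha(l)-s|l| .$$
Hence $l\in\Lambda$, and
$$u_l(x)+t\alpha(l)>s|l|.\tag{5.1}$$
By (iii), this applies with $x=x_0$, $t=\epsilon$ and $s=\rho$. After scaling, we get $l_0\in\Lambda$ with $\alpha(l_0)=1$ and $|l_0|<\epsilon/\rho$.

**Step 2. A family of Lipschitz functions.** Put
$$X_0=X\cap B(x_0,2\lambda),\qquad N=\frac{1+2\lambda\epsilon/\rho}{\delta},\qquad L=N+\frac{2\epsilon}\rho .$$
Let $\mathcal F$ consist of all finite sums $\sum_j u_{l_j}$ with
$$l_j\in\Lambda,\qquad\sum_j\alpha(l_j)\ge1,\qquad\sum_j|l_j|\le L .$$
This is a nonempty convex family of $L$-Lipschitz functions vanishing at $x_0$. Thus $\varphi=\sup\mathcal F$ is finite and subordinate to $\mathcal F$, and $\varphi(x_0)=0$. We claim that
$$x\in X_0,\quad\varphi(x)<1\quad\Longrightarrow\quad u_l(x)\le\delta|l|\ \text{ for all }l\in\Lambda.\tag{5.2}$$
Indeed, if $u_l(x)>\delta|l|$, then $|l|>0$, and we may scale so that $|l|=N$. Then $u_l+u_{l_0}\in\mathcal F$, and its value at $x$ is at least $N\delta-2\lambda\epsilon/\rho=1$.

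**Step 3. A lower bound for $\varphi$.** Let $x\in X_0$ with $\varphi(x)<1$. By (iii) and Step 1, there is $l\in\Lambda$ with
$$u_l(x)+\epsilon\alpha(l)>\rho|l| .$$
By (5.2), $\epsilon\alpha(l)>\rho|l|/2$. Scale so that $\alpha(l)=1$. Then $|l|<2\epsilon/\rho$, so $u_l\in\mathcal F$. We have both $u_l(x)>\rho|l|-\epsilon$ and $u_l(x)\ge-2\lambda|l|$. Eliminating $|l|$ gives
$$\varphi(x)\ge-\epsilon',\qquad\text{where }\ \epsilon'=\frac{2\lambda\epsilon}{2\lambda+\rho}<\epsilon .$$
This bound is trivial when $\varphi(x)\ge1$, so it holds on all of $X_0$.

**Step 4. Choice of $\bar x$.** Put $\gamma=\epsilon/\lambda$ and choose $\gamma'\in(\epsilon'/\lambda,\gamma)$. By Lemma 2.1, there is $x_1\in X_0$ that minimizes $\varphi+\gamma'\|\cdot-x_1\|$ on $X_0$ and satisfies
$$\varphi(x_1)\le0,\qquad\|x_1-x_0\|\le\epsilon'/\gamma'<\lambda .$$
Apply Theorem 4.1 on $X_0$ at $x_1$, with $g=\gamma'\|\cdot-x_1\|$ and a small tolerance $\eta<\gamma-\gamma'$. We obtain $u=\sum_j u_{k_j^*}\in\mathcal F$ and a point $\bar x$ with $\|\bar x-x_0\|<\lambda$ and $\varphi(\bar x)<1$, such that
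$$|\nabla u|(\bar x)<\gamma,\qquad D(x,\bar x)\ge-(\gamma'+\eta)\|x-\bar x\|\quad\text{for all }x\in X_0.\tag{5.3}$$
The sets $X$ and $X_0$ agree near $\bar x$, so (c) and (d) hold. If (a) failed, then (5.1) with $t=0$ and $s=\delta$ would contradict (5.2).

To prove (b), suppose that $f(\bar x)\subset f(x)+\gamma\|x-\bar x\|H+K$ for some $x\ne\bar x$. Then
$$u_l(x)-u_l(\bar x)\le-\gamma\alpha(l)\|x-\bar x\|\qquad\text{for all }l\in\Lambda .$$
Hence $D(x,\bar x)\le-\gamma\|x-\bar x\|$. By (5.3), $x\notin X_0$, so $\|x-\bar x\|>\lambda$. Since $H\subset K$, it follows that $f(\bar x)\subset f(x)+\epsilon H+K$. Together with (a), this contradicts (iii).

Finally, if $f$ is single-valued, replace the functionals $k_j^*$ by their sum. $\square$

**Remark 5.3.** Condition (iii) is approximate efficiency with a margin $\rho$. The margin is automatic if $H+V\subset K$ for a convex neighborhood $V$ of $0$. Indeed, for $0<\epsilon_0<\epsilon$ and small $\rho$,
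$$\operatorname{cl}(f(x)+\epsilon H+K+\rho\Theta)\subset f(x)+\epsilon H+K+(\epsilon-\epsilon_0)V\subset f(x)+\epsilon_0H+K .$$
So Qiu's condition $f(x_0)\not\subset f(X)+\epsilon_0H+K$ implies (iii) for every $\epsilon>\epsilon_0$.

Under the same assumption on $H$, suppose that $f(X)$ misses $y_0-\epsilon_1H-K$. Choose $y\in f(x_0)$ and $s>0$ with $y_0-y\in sV$. Then $y\notin f(X)+(\epsilon_1+s)H+K$. Thus $H$-lower boundedness implies (iii) at every $x_0$, for large $\epsilon$.

The next two examples explain the form of the conclusion.

**Example 5.4.** Let $X=\mathbf R$, $Y=\mathbf R^2$, $K=\mathbf R^2_+$, $H=\{(1,1)\}$ and
$$f(x)=(x-|x|/2,\ -x-|x|/2).$$
The hypotheses hold at $x_0=0$ for every $\epsilon$. Let $\epsilon/\lambda<1/2$. Each scalarization allowed in (d) has the form $ax-b|x|$ with $b\ge1/2$. After perturbation it is still unbounded below, so the minimum in (d) cannot be global. Its slope at $0$ is at least $1/2$, while $f(0)\in f(\bar x)+K$ forces $\bar x=0$. So one cannot take $\delta=0$ in (a).

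**Example 5.5.** Let $X=\mathbf R$, $Y=\mathbf R^2$, $K=\{0\}\times\mathbf R_+$, $H=\{(0,1)\}$ and $\Theta=\{0\}\times[-1,1]$. Let $f(x)$ be the segment joining $(1,-x)$ and $(-1,x)$. The hypotheses hold at $x_0=0$ for every $\epsilon$. If $k^*=(a,b)$ with $b\ge1$, then $\inf k^*(f(x))=-|bx-a|$ has slope $b$ everywhere. So $n=1$ is not always possible for set-valued maps.

## 6 Multipliers, error bounds and open mappings

The first application is a Fritz John rule in which the Lagrangian itself has a small subgradient. The index set is arbitrary.

**Theorem 6.1.** *Let $E$ be reflexive, and let $f_0$ and $f_i$, $i\in I$, be $L$-Lipschitz on $X$. Let $x_0$ be a local solution of*
$$\operatorname{Min}\{f_0(x):x\in X,\ f_i(x)\le0\text{ for all }i\in I\}.$$
*Given $\epsilon>0$, let $\mathcal F$ consist of $f_0-f_0(x_0)$ and those $f_i$ with $f_i(x_0)>-\epsilon$. Then there exist $u\in\operatorname{co}\mathcal F$, $\bar x\in X\cap U(x_0,\epsilon)$ and $\zeta\in\hat\partial u(\bar x)$ with $\|\zeta\|<\epsilon$. In a Hilbert space, $u$ can be an average of $k$ members of $\mathcal F$, for any integer $k>4L^2/\epsilon^2$.*

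*Proof.* The omitted constraints hold on $X\cap B(x_0,\epsilon/L)$. Hence $\varphi=\sup\mathcal F$ satisfies $\varphi\ge0=\varphi(x_0)$ on $X\cap B(x_0,r)$ for some $r>0$. Apply Theorem 4.1 or Theorem 4.2 on this set, with $g=0$, $\xi_0=0$ and a sufficiently small tolerance. $\square$

The second application is a Helly-type statement. A condition on $k$ inequalities at a time implies solvability of the whole system, without convexity or compactness. For dimension-free Helly theorems on convex sets, see [1].

**Theorem 6.2.** *Let $E$ be a Hilbert space, and let $f_i$, $i\in I$, be $L$-Lipschitz on $X$ with finite supremum $\varphi$. Let $c>2L/\sqrt k$. Suppose that*
$$\Big|\nabla\Big(\frac{f_{i_1}+\dots+f_{i_k}}k\Big)\Big|(x)\ge c$$
*whenever $x\in X$ and $f_{i_1}(x),\dots,f_{i_k}(x)>0$, repetitions being allowed. Then $S=\{x\in X:\varphi(x)\le0\}$ is nonempty, and*
$$\operatorname{dist}(x,S)\le\frac{\varphi(x)^+}{c-2L/\sqrt k}\qquad\text{for all }x\in X.$$

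*Proof.* Fix $x\in X$ and $0<\gamma<c-2L/\sqrt k$. By Lemma 2.1, some $x_1$ minimizes $\varphi^++\gamma\|\cdot-x_1\|$ and satisfies $\gamma\|x_1-x\|\le\varphi(x)^+$. It suffices to show that $x_1\in S$.

Otherwise, let $\mathcal F=\{f_i:f_i(x_1)>\varphi(x_1)/2\}$. On a small ball of $X$ about $x_1$, all members of $\mathcal F$ are positive and $\sup\mathcal F=\varphi^+$. Apply Theorem 4.2 there, with $g=\gamma\|\cdot-x_1\|$. Some average of $k$ members of $\mathcal F$ then has slope less than $c$ at a point inside that ball. This contradicts the hypothesis. $\square$

The third application concerns openness. A subspace $Z\subset Y^*$ of the dual of a normed space is *norming* if $\|y\|=\sup\{l(y):l\in Z,\ \|l\|\le1\}$ for all $y\in Y$. Examples are $Y^*$ itself, $L^1[0,1]$ for $Y=L^\infty[0,1]$, and the finitely supported measures for $Y=C[0,1]$.

**Theorem 6.3.** *Let $E$ be reflexive, $Y$ a normed space, $Z\subset Y^*$ norming, and $f:X\to Y$ locally Lipschitz. Let $x_0\in X$ and $c,r>0$. Suppose that*
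$$|\nabla(l\circ f)|(x)\ge c\|l\|\qquad\text{for all }l\in Z,\ x\in X\cap U(x_0,r).$$
*Then $U(f(x_0),cr)\subset f(X\cap U(x_0,r))$.*

*Proof.* Let $\|y-f(x_0)\|<\gamma r$ with $0<\gamma<c$, and put $\varphi=\|f(\cdot)-y\|$. By Lemma 2.1, some $x_1\in X\cap U(x_0,r)$ minimizes $\varphi+\gamma\|\cdot-x_1\|$.

Suppose that $v=f(x_1)-y\ne0$. Choose $\theta\in(\gamma/c,1)$ and put
$$\Lambda=\{l\in Z:\|l\|\le1,\ l(v)\ge\theta\|v\|\}.$$
If $\|f(x)-f(x_1)\|\le(1-\theta)\|v\|/3$, then the functionals in the unit ball of $Z$ that almost norm $f(x)-y$ belong to $\Lambda$. Thus $\varphi=\sup_{l\in\Lambda}l(f(\cdot)-y)$ near $x_1$.

Since $\Lambda$ is convex, Theorem 4.1 on a small ball about $x_1$ gives $l\in\Lambda$ and $\bar x\in X\cap U(x_0,r)$ with
$$|\nabla(l\circ f)|(\bar x)<c\theta\le c\|l\| .$$
This is a contradiction, so $f(x_1)=y$. $\square$

For $X=E$, the slope hypothesis is equivalent to $\|\zeta\|\ge c\|l\|$ for all $\zeta\in\hat\partial(l\circ f)(x)$, with $l$ and $x$ as above (see [11]). So the Fréchet coderivative criterion for openness, known when both spaces are Asplund [17, Section 4.1], holds for Lipschitz maps from a reflexive space into any normed space.

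## 7 Necessity of the assumptions

**Theorem 7.1.** *For a Banach space $E$, the following are equivalent:*

(i) *$E$ is reflexive.*

(ii) *The conclusion of Theorem 5.2 holds for every closed $X\subset E$, every locally convex $Y$, and all data satisfying conditions (i)–(iii) of that theorem.*

(iii) *For every closed $X\subset E$ and every family $\mathcal F$ of $1$-Lipschitz functions on $X$ whose supremum is finite and bounded below,*
$$\inf\{|\nabla u|(x):u\in\operatorname{co}\mathcal F,\ x\in X\}=0 .$$

*Proof.* By Theorem 5.2 and Corollary 4.4, (i) implies (ii) and (iii).

Let $E$ be nonreflexive. We use a construction of James [12]. Take a separable nonreflexive closed subspace $X$, a dense sequence $(z_n)$ in $X$, and $x^{**}\in X^{**}$ with $\|x^{**}\|=1$ and $\operatorname{dist}(x^{**},X)>1/2$. The norm of $x^{**}$ on the annihilator of $\{z_1,\dots,z_n\}$ equals its distance from their span. Hence there are $\xi_n\in X^*$ with
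$$\|\xi_n\|\le1,\qquad\xi_n(z_1)=\dots=\xi_n(z_n)=0,\qquad x^{**}(\xi_n)>1/2 .$$
Then $\xi_n\to0$ pointwise, so $\sup_n\xi_n\ge0$. Every convex combination of the $\xi_n$ has norm, and hence slope, greater than $1/2$. Thus (iii) fails.

Now let $Y=\mathbf R^{\mathbf N}$ with the product topology, and put
$$K=\mathbf R_+^{\mathbf N},\qquad H=\{(1,1,\dots)\},\qquad\Theta=[-1,1]^{\mathbf N},\qquad f(x)=(\xi_n(x))_n .$$
The three conditions of Theorem 5.2 hold with $x_0=0$, $\epsilon=1$ and $\rho=1/2$. Elements of $K^+$ are finitely supported nonnegative sequences. So every scalarization allowed in (d) has slope greater than $1/2$, and (d) fails for $\lambda=2$. $\square$

In the classical nonreflexive spaces, the failure already occurs with a Banach image space and a solid cone.

**Proposition 7.2.** *Suppose that $E$ contains an isomorphic copy of $\ell_1$ or $c_0$. Then conclusion (d) of Theorem 5.2 fails for some closed $X\subset E$ and some data satisfying its conditions (i)–(iii), with $f$ single-valued, $Y$ a Banach space, and $H$ a single interior point of $K$.*

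*Proof.* There is a bi-Lipschitz embedding $T:\ell_1\to E$; in the case of $c_0$ this follows from Aharoni's theorem [2]. The set $X=T(\ell_1)$ is closed. Put
$$Y=\ell_1\times\mathbf R,\qquad K=\{(z,t):t\ge\|z\|_1\},\qquad H=\{(0,1)\},\qquad f(Tz)=(z,-\|z\|_1).$$
The map $f$ is Lipschitz, and its range misses $-\epsilon H-K$ for every $\epsilon>0$. By Remark 5.3, the conditions hold at $x_0=T0$ for every $\epsilon$.

Let $k^*=(\mu,b)\in K^+$ with $b\ge1$, and let $(e_n)$ be the unit vector basis of $\ell_1$. For $z\in\ell_1$ and $t>0$,
$$\|z\pm te_n\|_1\ge\|z\|_1+t-2|z_n| .$$
Choose the sign so that $\pm\mu_n\le0$, and take $n$ large. This shows that $k^*\circ f$ has slope at least $1/\operatorname{Lip}(T)$ everywhere on $X$. So (d) fails when $\epsilon/\lambda<1/\operatorname{Lip}(T)$. $\square$

Every nonreflexive Banach lattice contains $\ell_1$ or $c_0$ [15, Theorem 1.c.5]. Among Banach lattices, therefore, Banach image spaces suffice for the characterization. We do not know whether they suffice for general $E$.

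Finally, the Lipschitz condition cannot be replaced by a Hölder condition of any order less than $1$, even in a Hilbert space.

**Example 7.3.** Let $0<\alpha<1$. On $\ell_2$ put
$$T_n(x)=\Big(\sum_{j\ge n}x_j^2\Big)^{1/2},\qquad u_n=-T_n^\alpha .$$
Then $|u_n(x)-u_n(x')|\le\|x-x'\|^\alpha$, and $\sup_nu_n=0$ everywhere. We claim that every finite convex combination $u$ of the $u_n$ has slope at least $\alpha\sqrt{1-\alpha}$ at each $x$ with $\|x\|<1$.

If $T_n(x)=0$ for an index $n$ with positive weight, then moving along $e_n$ shows that the slope is infinite. Otherwise, put $v_j=x_jT_j(x)^{-\alpha}$, with $v_j=0$ when $T_j(x)=0$. Since $x_j^2=T_j(x)^2-T_{j+1}(x)^2$,
$$\|v\|^2\le\int_0^1s^{-\alpha}\,ds=\frac1{1-\alpha}.$$
For each index $n$ with positive weight,
$$\langle u_n'(x),v\rangle=-\alpha T_n(x)^{\alpha-2}\sum_{j\ge n}x_jv_j\le-\alpha .$$
This proves the claim. Thus the conclusion of Theorem 4.1 fails for this family at $x_0=0$, with $g=0$ and $\xi_0=0$.
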